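# Lines Versus Planes in Sliced Entropy Regularisation: Sharp Noise Thresholds for a Safe and Exact JEPA Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

SIGReg regularises a Joint-Embedding Predictive Architecture (JEPA) through one-dimensional projections of its embeddings. To replace the entropy term of a free energy, a regulariser should be *safe* (its mean never exceeds the entropy of the noisy embedding) and *exact* (the two agree at the isotropic Gaussian). We determine when a statistic of low-dimensional projections can be both. For projections on lines there is a phase transition in the noise-to-signal ratio $\sigma^2$, at the same place in every dimension $d\ge2$. A safe and exact statistic exists if and only if $\sigma^2>(\sqrt2-1)/2$, and one of finite variance exists if and only if $\sigma^2>1$. We find the threshold for every moment between the first and second. At small noise, therefore, no choice of normality test, weight or batch size gives SIGReg both properties. Projections on planes suffice at every noise level, and we construct a statistic whose variance is optimal up to a factor $4d^2$. Finally, for $d\ge3$ we prove an entropic Cramér–Wold theorem: the relative entropy of the noisy embedding is bounded linearly by that of a random $k$-dimensional projection exactly when $k\ge2$ or $\sigma^2>1$.

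## 1 Introduction

A JEPA objective combines a prediction loss with a term that prevents collapse. SIGReg (Balestriero and LeCun, 2025) builds that term by projecting a batch on random lines and testing each projection for normality. Its justification is the Cramér–Wold theorem, by which these projections determine the law.

Arnez and Gomez-Villa (2026) interpret such regularisers as proxies for the entropy in an Active Inference free energy. In their constant-noise model, a proxy below the true entropy preserves the variational bound, and they call it safe. They present SIGReg as both safe and exact, on the strength of a correspondence that holds once the embeddings are exactly Gaussian.

**The problem: safety concerns the non-Gaussian laws.** An optimiser searches over encoders, so a proxy protects the bound only if it stays below the entropy for all of them. Exactness then forces it to touch the entropy at the Gaussian. The definition of SIGReg leaves the univariate test free, which raises a question: *can any test of one-dimensional projections meet both requirements?*

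**Contributions.**

1. *A sharp threshold for lines* (Theorem 1). For $1\le p\le2$, a safe and exact statistic with finite $p$-th moment exists if and only if
$$\sigma^2>\sigma_p^2:=\tfrac12\Big(\sqrt{p^2+(2-p)^2}-(2-p)\Big).\tag{1}$$
The negative half covers all measurable statistics and all batch sizes. It has a quantitative form that does not depend on the dimension (Proposition 2).
2. *No threshold for planes* (Theorem 2). We give an explicit safe and exact statistic for every slice dimension $k\ge2$, and nearly matching bounds on the least possible variance.
3. *Linear Cramér–Wold inequalities* (Theorem 3). These compare the $\chi^2$ and Kullback–Leibler divergences of the noisy embedding with those of its clean projections. They need no smoothness or tail assumption.

**What the thresholds buy.** They place the obstruction in the slicing itself. Lines retain exponentially little of a harmonic perturbation of high degree, and small noise does not erase that perturbation fast enough. Planes retain a polynomial fraction of it.

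**A caveat.** Our results do not contradict statements that assume exact Gaussianity. They also do not yield a practical loss in high dimension: Theorem 2 shows that, at fixed batch size, every safe and exact statistic has variance exponential in $d$.

**Organisation.** Section 2 reviews earlier work and Section 3 records standard facts. Section 4 states the results with proof sketches, and Section 5 discusses their limits. Appendix A contains the complete proofs.

## 2 Related Work

**Gaussian and entropy regularisers.** Zimmermann et al. (2025) express SIGReg as a kernel discrepancy. Das and Chaudhari (2026) find that trained SIGReg features are markedly anisotropic, so behaviour away from the Gaussian matters. Kappiyath et al. (2026) maximise the smoothed entropy studied here with a learned score, using a surrogate whose value is not a bound.

The closest result is due to Zhao et al. (2026). They show that a rotation-invariant kernel discrepancy on the sphere controls the uniformity term of InfoNCE linearly exactly when its spectrum dominates that of the InfoNCE kernel. Their sliced test satisfies this at every temperature. We share their pattern of a second-order expansion for necessity and a quadratic majorant for sufficiency. We range over all statistics, and find that for entropy on $\mathbb R^d$ the whole class of one-dimensional tests can fail.

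**Tomography.** The Gaussian-weighted singular values of the Radon transform, which give Proposition 1(ii), are classical (Davison, 1981). Donoho and Johnstone (1989) identified harmonic functions as the hard case for ridge approximation, and our counterexamples start from that observation. Maass (1987) gave a singular value decomposition for the X-ray transform, and we do not claim the polynomial decay for $k\ge2$ as a new phenomenon. Our threshold $\sigma^2=1$ resembles the efficiency threshold $1/2$ in homodyne tomography (D'Ariano et al., 1995). Singular values alone give neither the thresholds for $p<2$ nor the relative-entropy inequality.

**Entropy inequalities and estimation.** Gaussian subadditivity bounds the relative entropy of projections by that of the whole law (Carlen and Cordero-Erausquin, 2009). Theorem 3 reverses it after adding noise. Samorodnitsky (2016) proved a reversal of this kind on the Boolean cube, keeping a constant fraction of the coordinates; here two dimensions suffice. McAllester and Stratos (2020) limit high-confidence lower bounds on information, and Goldfeld et al. (2020) show that estimating smoothed entropy takes exponentially many samples. Those results concern accuracy. Ours concern the existence and variance of bounds that hold in expectation.

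## 3 Background

**Notation.** Fix $d\ge2$ and $\sigma>0$, and put $V=1+\sigma^2$ and $q=1/V$. Let $\gamma_m$ denote the standard Gaussian law on $\mathbb R^m$ and its density. We abbreviate $D(P)=D_{\rm KL}(P\|\gamma_m)$ and $\chi^2(P)=\chi^2(P\|\gamma_m)$, so that $D\le\chi^2$. The rising factorial is $(a)_n$.

A *frame* is a $d\times k$ matrix with orthonormal columns, and $\mathbb E_U$ averages over a uniform frame. For a finite signed measure $\mu$, let $\mu_U$ be its image under $x\mapsto U^\top x$. Let $\mu^{(r)}$ be its image under $x\mapsto\sqrt r\,x+\sqrt{1-r}\,\xi$, with $\xi$ an independent standard Gaussian. When $\mu=g\gamma_d$, we write $g_U$ and $g^{(r)}$ for their densities relative to the standard Gaussian. Both operations contract every Gaussian $L^p$ norm.

**Fact 1 (constant-noise entropy).** Let the clean embedding $z$ have law $P$ with finite second moment, and let $h_\sigma(P)$ be the entropy of $z+\sigma\xi$. Then
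$$h_\sigma(P)=h^\star+\tfrac q2\big(\mathbb E_P|z|^2-d\big)-D(P^{(q)}),\qquad h^\star=\tfrac d2\ln(2\pi eV).\tag{2}$$
The information carried at $P=\gamma_d$ is $I^\star=\frac d2\ln(1+\sigma^{-2})$, so $e^{2I^\star}=(1-q)^{-d}$.

**Fact 2 (Hermite calculus; Bargmann, 1961).** Let $H_\alpha$ be the orthonormal Hermite polynomials for $\gamma_m$. If $\mu$ has all exponential moments, define the entire function
$$F_\mu(\zeta)=\int e^{\zeta\cdot x-\zeta\cdot\zeta/2}\,d\mu(x)=\sum_\alpha\frac{\zeta^\alpha}{\sqrt{\alpha!}}\int H_\alpha\,d\mu ,$$
where the dot product is bilinear. The monomials $\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal for $\|F\|^2=\pi^{-m}\int_{\mathbb C^m}|F|^2e^{-|\zeta|^2}$. The norm $\|F_\mu\|$ is finite exactly when $\mu=g\gamma_m$ with $g\in L^2(\gamma_m)$, and then it equals $\|g\|_2$. Also
$$F_{\mu_U}=F_\mu\circ U,\qquad F_{\mu^{(r)}}(\zeta)=F_\mu(\sqrt r\,\zeta).$$
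We write $[\mu]_r^2=\|F_{\mu^{(r)}}\|^2=\sum_\alpha r^{|\alpha|}(\int H_\alpha\,d\mu)^2$. In particular, $\chi^2(P^{(r)})=[P-\gamma_m]_r^2$.

For $0<r<1$, Mehler's formula reads
$$M_r(s,t):=\sum_\alpha r^{|\alpha|}H_\alpha(s)H_\alpha(t)=(1-r^2)^{-m/2}\exp\frac{2r\,s\cdot t-r^2(|s|^2+|t|^2)}{2(1-r^2)}.$$
On the diagonal it gives
$$[\delta_s]_r^2=(1-r^2)^{-m/2}e^{r|s|^2/(1+r)}.\tag{3}$$
In one variable, the functions $\psi_n(u)=H_n(u)e^{-u^2/4}$ are orthogonal in $L^2(du)$, with $\int\psi_n^2=\sqrt{2\pi}$. They satisfy $|\psi_n|\le1$ (Indritz, 1961).

**Fact 3 (harmonic decomposition; see Stein and Weiss, 1971, Ch. IV).** Let $m\ge2$ and $Q(\zeta)=\zeta\cdot\zeta$. Let $\mathcal H_l^m$ be the space of harmonic homogeneous polynomials of degree $l$. The homogeneous polynomials of degree $n$ form a space of dimension $(m)_n/n!$. It is the orthogonal sum of the spaces $Q^j\mathcal H_l^m$ with $l+2j=n$, which are irreducible and inequivalent under $O(m)$. For $l\ge1$,
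$$\dim\mathcal H_l^m=\frac{(m-1)_l}{l!}\Big(1+\frac{l}{l+m-2}\Big).\tag{4}$$
For $Y\in\mathcal H_l^m$ and a uniform unit vector $a$,
$$\|Q^jY\|^2=4^jj!\,(l+\tfrac m2)_j\|Y\|^2,\qquad\|Y\|^2=2^l(\tfrac m2)_l\,\mathbb E_a|Y(a)|^2.\tag{5}$$
The first identity holds because multiplication by $Q$ is adjoint to the Laplacian. The second holds because $F_{Y\gamma_m}=Y$.

## 4 Method: Safe and Exact Sliced Proxies

### 4.1 Sliced proxies and what a slice retains

**Definition 1 (Sliced proxy).** A *$k$-sliced proxy* with batch size $N$ consists of a random seed $\omega$, frames $U_1(\omega),\dots,U_N(\omega)$ and a measurable real statistic $T$. Its value at $P$ is
$$\hat H(P)=\mathbb E\,T(\omega;s_1,\dots,s_N),\qquad s_i=U_i^\top z_i,$$
where the $z_i$ are i.i.d. with law $P$ and independent of $\omega$. The symbols $\mathbb E_0$, $\operatorname{Var}_0$ and $\|T\|_p$ refer to $P=\gamma_d$. We always require $\|T\|_1<\infty$.

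Averages over slices are covered, since the seed can select a slice. Finite sums of proxies are covered in the same way. Thus every affine function of expected SIGReg, with any integrable test statistic, is a 1-sliced proxy. One may also add any polynomial in the moments of $P$, because each monomial is a linear combination of powers of linear forms. The case $k=d$ contains every integrable batch statistic.

**Definition 2 (Safety and exactness).** A proxy is *safe* if $\hat H(P)\le h_\sigma(P)$ for every $P$ with finite second moment under which $T$ is integrable. It is *exact* if $\hat H(\gamma_d)=h^\star$.

Our negative results use safety only for laws $P\le2\gamma_d$. Our constructions are continuous statistics, so they are also integrable under every compactly supported law.

Let $\lambda_n$ be the minimum of $\mathbb E_U\|F\circ U\|^2$ over homogeneous polynomials $F$ of degree $n$ and norm one. It is the smallest fraction of a degree-$n$ perturbation that a random slice retains. The noisy embedding retains the fraction $q^n$.

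**Proposition 1 (Retention by a slice).**

(i) For $2\le k\le d$,
$$\frac{(k-1)_n}{(d-1)_n}\le\lambda_n\le\frac{(k)_n}{(d)_n}.$$

(ii) For $k=1$, $\lambda_n=2^{-n}\,n!/(d/2)_n$.

*Proof sketch.* A plane carries harmonic polynomials of every degree, and these remain harmonic in $\mathbb R^d$. Counting dimensions then bounds the retention from below. A line carries none of degree above one. See §A.1. ∎

### 4.2 The threshold theorem for lines

**Theorem 1 (Sharp noise threshold).** Let $d\ge2$, $N\ge2$ and $1\le p\le2$. A safe and exact 1-sliced proxy with batch size $N$ and $\|T\|_p<\infty$ exists if and only if $\sigma^2>\sigma_p^2$, with $\sigma_p^2$ as in (1).

The proof is governed by three numbers:
$$v=\frac p2,\qquad c=1-v,\qquad\Gamma=\frac{2vV}{V^2-c^2}.\tag{6}$$
The number $\Gamma$ decreases strictly in $V$ and equals one at $V=v+\sqrt{v^2+c^2}$. Hence $\Gamma<1$ is equivalent to $\sigma^2>\sigma_p^2$.

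*Proof sketch.* Perturb the Gaussian by $\operatorname{Re}(x_1+ix_2)^n$ times a Gaussian of variance $v$. With the projections normalised in the space dual to $L^p$, the entropy has curvature of order $\Gamma^n$ in this direction. The curvature of the proxy tends to zero, so $\Gamma<1$ is necessary. An estimate in $\mathbb C^d$ shows that no perturbation has a worse exponential rate, and this yields the construction. See §§A.3–A.4. ∎

Below the threshold, a small gap at the Gaussian has a polynomial price.

**Proposition 2 (Quantitative gap).** Let $1\le p<2$ and $\sigma^2<\sigma_p^2$. Every safe 1-sliced proxy with $\tau:=\|T-\mathbb E_0T\|_p<\infty$ satisfies
$$h^\star-\hat H(\gamma_d)\ \ge\ \frac c{32}\big(16N^2\max\{1,\tau\}\big)^{-\beta},\qquad\beta=\frac{\ln(1/(c\Gamma))}{\ln\Gamma}.$$

This bound is independent of $d$. For $p=1$ and $\sigma\to0$, the exponent tends to $\ln(3/2)/\ln(4/3)\approx1.41$.

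### 4.3 From lines to planes: existence and optimal variance

**Theorem 2 (Planes suffice).** Let $2\le k\le d$, $N\ge2$ and $\sigma>0$. Safe and exact $k$-sliced proxies exist. Let $\mathcal V$ be the infimum of $\operatorname{Var}_0T$ among those with batch size $N$, and put
$$S=\sum_{n\ge1}\frac{(d)_n^2}{(k)_n\,n!}\,q^{2n}={}_2F_1(d,d;k;q^2)-1.$$
Then
$$\frac{S}{2N(N-1)}\ \le\ \mathcal V-\frac{q^2d^2}{2kN}\ \le\ \Big(\frac{d-1}{k-1}\Big)^2\frac{2S}{N(N-1)}.\tag{7}$$
For fixed $k$ and $\sigma$, we have $\ln S=4I^\star+O(\ln d)$. For unrestricted statistics ($k=d$), $S=(1-q^2)^{-d}-1$ and the two bounds differ by a factor of four.

*Proof sketch.* Use one uniform frame for the whole batch, with the statistic
$$T=h^\star+\frac{qd}{2kN}\sum_i(|s_i|^2-k)-\binom N2^{-1}\sum_{i<j}K(s_i,s_j).\tag{8}$$
Proposition 1 shows how to choose $K$ so that the mean of the pair average dominates $\chi^2(P^{(q)})$. For planes the kernel is
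$$K(s,t)=\frac1{(d-2)!}\,\partial_q^{\,d-2}\big[q^{d-2}M_q(s,t)\big]-1.\tag{9}$$
Conversely, touching the entropy forces $T$ to correlate with an orthogonal family of test variables. Bessel's inequality then gives the lower bound. See §A.5. ∎

Averaging over $M$ independent seeds on a shared batch reduces the variance by a factor of at most $M$. For fixed $k$ and $\sigma$, bounded variance therefore requires $MN^2\ge e^{4I^\star-O(\ln d)}$.

**Table 1.** Existence of safe and exact proxies, for every $d\ge2$.

| Noise-to-signal ratio | Lines | Planes and larger slices |
|---|---|---|
| $\sigma^2\le(\sqrt2-1)/2$ | none | finite variance |
| $(\sqrt2-1)/2<\sigma^2\le1$ | only with infinite variance | finite variance |
| $\sigma^2>1$ | finite variance | finite variance |

### 4.4 The population regime

The rate proposed by Arnez and Gomez-Villa (2026) requires converting discrepancies of projections into an entropy gap, a step they flag as incomplete. The next theorem determines when a linear conversion exists if each projection is measured in relative entropy.

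**Theorem 3 (Entropic Cramér–Wold).** Let $d\ge3$, $1\le k<d$ and $\sigma>0$.

(i) If $k\ge2$ and $B\sim\operatorname{Beta}(k-1,d-k)$, every probability measure $P$ satisfies
$$\mathbb E_B\,\chi^2(P^{(B)})\le\mathbb E_U\,\chi^2(P_U).$$
For planes this implies $\chi^2(P^{(q)})\le(1+\sigma^{-2})^{d-2}\,\mathbb E_U\chi^2(P_U)$. For fixed $k\ge2$ and $\sigma$, the best constant in an inequality of the latter form is $e^{2I^\star+O(\ln d)}$.

(ii) There is a finite $C=C(d,k,\sigma)$ such that
$$D(P^{(q)})\le C\,\mathbb E_UD(P_U)\quad\text{for every probability measure }P\tag{10}$$
if and only if $k\ge2$ or $\sigma^2>1$.

Combining (2) and (10) gives a lower bound on $h_\sigma(P)$ that is exact at the Gaussian.

*Proof sketch.* The lower bound in Proposition 1(i) is the $n$-th moment of $B$, which gives (i). Relative entropy allows much heavier tails than $\chi^2$. For (ii), we show that the sliced entropy controls a truncated Gaussian moment of $P$. This lets us cut off the tails and bound the remaining spikes linearly in their mass. See §A.6. ∎

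## 5 Conclusion and Future Work

Lines and planes both determine the embedding law, but they differ in what they can certify about its entropy. At small noise, no statistic of lines is safe and exact. A statistic of planes always exists, and the exponential rate of its optimal variance is four times the information being certified.

### 5.1 Limitations and scoped open problems

**Status of the main results.** Theorems 1 and 3(ii) are equivalences, including their boundary cases. The optimal variance is determined up to the factor shown in (7). We do not determine the best constant in (10), and we do not claim that the exponent in Proposition 2 is optimal.

**The slices do not depend on the batch.** Directions fitted to the current batch fall outside the 1-sliced class. So do general statistics that combine several projections of the same sample, such as a maximum over slices. The lower bound in (7) with $k=d$ still applies to them.

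## Appendix A. Full Proof Development

### A.1 Stage 1: Retention by a slice

*Proof of Proposition 1.* On homogeneous polynomials of degree $n$, let $\Pi_UF=F\circ UU^\top$. This is the orthogonal projection onto the polynomials in $U^\top\zeta$, and $\|\Pi_UF\|=\|F\circ U\|$. Thus $\lambda_n$ is the least eigenvalue of $\Lambda=\mathbb E_U\Pi_U$. The trace of $\Lambda$ is $(k)_n/n!$ and the dimension is $(d)_n/n!$, which proves the upper bound in (i).

By Fact 3 and Schur's lemma, $\Lambda$ acts on $Q^j\mathcal H_l^d$ as a scalar $\lambda_{l,j}$. Let $k\ge2$. The range of $\Pi_U$ contains $\{Y\circ U^\top:Y\in\mathcal H_l^k\}$, which is a subspace of $\mathcal H_l^d$. Taking traces over $\mathcal H_l^d$ and using (4) gives
$$\lambda_{l,0}\ge\frac{\dim\mathcal H_l^k}{\dim\mathcal H_l^d}\ge\frac{(k-1)_l}{(d-1)_l}.\tag{11}$$

Now work in $k$ variables. By (5), multiplication by $Q^j$ scales squared norms on $Q^i\mathcal H_{l-2i}^k$ by $4^j(i+1)_j(l-i+k/2)_j$. This factor is smallest at $i=0$, because for $t\ge0$ and $0\le i\le l/2$,
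$$(i+1+t)(l-i+\tfrac k2+t)-(1+t)(l+\tfrac k2+t)=i(l-i+\tfrac k2-1)\ge0.$$
The images of these components are orthogonal. So every homogeneous $G$ of degree $l$ in $k$ variables satisfies $\|Q^jG\|^2\ge4^jj!(l+k/2)_j\|G\|^2$.

Apply this to $G=Y\circ U$ with $Y\in\mathcal H_l^d$, average over $U$, and divide by $\|Q^jY\|^2$. We obtain
$$\lambda_{l,j}\ge\lambda_{l,0}\prod_{t=0}^{j-1}\frac{2l+2t+k}{2l+2t+d}\ge\lambda_{l,0}\prod_{t=0}^{j-1}\frac{l+2t+k-1}{l+2t+d-1}\cdot\frac{l+2t+k}{l+2t+d}.$$
Together with (11), this gives $\lambda_{l,j}\ge(k-1)_n/(d-1)_n$.

For $k=1$ we have $\|F\circ a\|^2=n!\,|F(a)|^2$. Then (5) gives
$$\lambda_{l,j}=\frac{n!}{2^nj!\,(d/2)_{n-j}}.$$
Since $j!\,(d/2)_{n-j}\le(d/2)_n$, the minimum occurs at $j=0$. ∎

### A.2 Stage 2: A necessary condition and a construction

Under $\mathbb E_0$, the $s_i$ are i.i.d. with law $\gamma_k$ and independent of $\omega$. For a law $P=(1+g)\gamma_d$ with $g$ bounded,
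$$\hat H(P)=\mathbb E_0\Big[T\prod_i\big(1+g_{U_i}(s_i)\big)\Big].\tag{12}$$

**Lemma A.1 (Tangency).** If a proxy is safe and exact, every bounded $g$ with $\int g\,d\gamma_d=0$ satisfies
$$\sum_i\mathbb E_0[T\,g_{U_i}(s_i)]=\frac q2\int(|x|^2-d)\,g\,d\gamma_d,\tag{13}$$
$$-\sum_{i<j}\mathbb E_0[T\,g_{U_i}(s_i)\,g_{U_j}(s_j)]\ge\tfrac12\|g^{(q)}\|_2^2.\tag{14}$$
If $\|T\|_2<\infty$, both hold for every mean-zero $g\in L^2(\gamma_d)$.

*Proof.* Put $P_t=(1+tg)\gamma_d$ for small $|t|$. Then $\hat H(P_t)$ is a polynomial in $t$ by (12), and $D(P_t^{(q)})=\frac{t^2}2\|g^{(q)}\|_2^2+O(|t|^3)$. The difference $h_\sigma(P_t)-\hat H(P_t)$ is nonnegative and vanishes at $t=0$. Its linear coefficient is therefore zero and its quadratic coefficient is nonnegative. By (2), these are (13) and (14). When $\|T\|_2<\infty$, both sides of each are continuous in $g\in L^2$, where bounded functions are dense. ∎

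**Lemma A.2 (Pair statistics).** Let $p\ge1$, and let $\Phi:\mathbb R^k\to\ell^2$ be continuous, with $\|\Phi\|\in L^p(\gamma_k)$ and $\int\Phi\,d\gamma_k=0$. Suppose that every compactly supported $P$ satisfies
$$\chi^2(P^{(q)})\le\mathbb E_U\Big\|\int\Phi\,dP_U\Big\|^2.\tag{15}$$
Then (8), with one uniform frame and $K(s,t)=\langle\Phi(s),\Phi(t)\rangle$, is safe and exact, and $\|T\|_p<\infty$.

*Proof.* Exactness is immediate, and the moment bound follows from $|K(s,t)|\le\|\Phi(s)\|\|\Phi(t)\|$. Since $\mathbb E_U|U^\top z|^2=\frac kd|z|^2$, a compactly supported $P$ has
$$\hat H(P)=h^\star+\tfrac q2(\mathbb E_P|z|^2-d)-\mathbb E_U\Big\|\int\Phi\,dP_U\Big\|^2.$$
This is at most $h_\sigma(P)$, by (2), (15) and $D\le\chi^2$.

For any other $P$ allowed by Definition 2, let $P_R$ be $P$ conditioned on $|z|\le R$. As $R\to\infty$, dominated convergence gives $\hat H(P_R)\to\hat H(P)$ and convergence of the second moments. Lower semicontinuity of $D$ and (2) then give $\limsup_Rh_\sigma(P_R)\le h_\sigma(P)$. ∎

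### A.3 Stage 3: Lines at and below the threshold

**Reduction to $d=2$.** Restrict the proxy to laws $P\otimes\gamma_{d-2}$ with $P$ on $\mathbb R^2$, and move the last $d-2$ coordinates of every sample into the seed. Each $s_i$ is then a function of the seed and of one projection of a planar sample. Subtracting $\frac{d-2}2\ln(2\pi eV)$ from $T$ gives a 1-sliced proxy on $\mathbb R^2$. This preserves safety, the gap at the Gaussian, and the law of $T-\mathbb E_0T$. We may therefore take $d=2$ in this subsection.

Use the notation (6), and let $p'$ be the exponent conjugate to $p$. Write $\varphi_t$ for the centred Gaussian density of variance $t$ per coordinate, in one or two dimensions. For $n\ge1$ define
$$f_n=\frac{v^{n/2}}{\sqrt{n!}}\operatorname{Re}(-\partial_1-i\partial_2)^n\varphi_v=\frac{\operatorname{Re}(x_1+ix_2)^n}{v^{n/2}\sqrt{n!}}\,\varphi_v,\qquad g_n=\frac{f_n}{\gamma_2}.$$
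Each $g_n$ has mean zero and lies in $L^2(\gamma_2)$.

**Lemma A.3 (Harmonic perturbations).**

(a) If $p<2$, then $\|g_n\|_\infty\le2c^{-n/2}$.

(b) $\|g_n^{(q)}\|_2^2\ge\Gamma^n/2$.

(c) For $a=(\cos\theta,\sin\theta)$ we have $(g_n)_a=\cos(n\theta)\,u_n$, where $u_n$ does not depend on $\theta$ and $\|u_n\|_{L^{p'}(\gamma_1)}\le\sqrt2$. Moreover, $\int J\,(u_n\otimes u_n)\,d\gamma_2\to0$ for every $J\in L^p(\gamma_2)$.

*Proof.* (a) With $y=c|x|^2/v$, we have $g_n^2\le v^{-2}c^{-n}\,y^ne^{-y}/n!\le4c^{-n}$.

(b) Put $w=v+\sigma^2=V-c$. Convolution commutes with derivatives, so
$$f_n*\varphi_{\sigma^2}=\frac{v^{n/2}\operatorname{Re}(x_1+ix_2)^n}{w^n\sqrt{n!}}\,\varphi_w.$$
Let $b=1/w-1/(2V)$. Then $w^2b=(V^2-c^2)/(2V)=v/\Gamma$. Averaging over the angle gives
$$\|g_n^{(q)}\|_2^2=\int\frac{(f_n*\varphi_{\sigma^2})^2}{\varphi_V}=\frac{v^nV}{4\pi w^{2n+2}n!}\int|x|^{2n}e^{-b|x|^2}dx=\frac{v^nV}{4(w^2b)^{n+1}}=\frac{V^2\,\Gamma^n}{2(V^2-c^2)}.$$

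(c) Projection on $a$ turns $\partial_1+i\partial_2$ into $e^{i\theta}\partial_s$. This gives the stated form, with $u_n(s)=H_n(s/\sqrt v)\,\varphi_v(s)/\gamma_1(s)$. Because $p=2v$,
$$u_n(s)\,\gamma_1(s)^{1/p'}=v^{-1/2}(2\pi)^{-1/(2p')}\,\psi_n(s/\sqrt v).$$
We have $p'\ge2$, $|\psi_n|\le1$ and $\int\psi_n^2=\sqrt{2\pi}$. Hence $\|u_n\|_{p'}\le v^{-1/2}\le\sqrt2$.

The sequence $\psi_n\otimes\psi_n$ is orthogonal and bounded in $L^2(\mathbb R^2)$, so its pairing with any $L^2$ function tends to zero. It is also bounded in $L^{p'}(\mathbb R^2)$, so by density the same holds for any $L^p$ function. Apply this to a rescaling of $J\gamma_2^{1/p}$. ∎

*Proof of Theorem 1, necessity.* Inequality (14) applies to $g_n$. For $p<2$ this follows from part (a), and for $p=2$ from the last clause of Lemma A.1. Let $J_{ij}^\omega=\mathbb E_0[T\mid\omega,s_i,s_j]$. Parts (b) and (c) give
$$\frac{\Gamma^n}4\le\sum_{i<j}\mathbb E_\omega\Big|\int J_{ij}^\omega\,(u_n\otimes u_n)\,d\gamma_2\Big|.$$
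For almost every $\omega$, each integral tends to zero. Its modulus is at most $2\|J_{ij}^\omega\|_p$, which is integrable in $\omega$. By dominated convergence $\Gamma^n\to0$, so $\Gamma<1$. ∎

*Proof of Proposition 2.* Here $\Gamma>1$. Since $V>1$, we also have $\Gamma<2/(1+c)$, and so $c\Gamma<1$. Put $L=16N^2\max\{1,\tau\}$, let $n$ be the least integer with $\Gamma^n\ge L$, and set $t=c^{n/2}/2$. By Lemma A.3(a), $P_\pm=(1\pm tg_n)\gamma_2$ are probability measures. Also $2N^2t^2\le N^2\Gamma^{-n}\le1$.

Average (12) over the two signs. Terms of odd order cancel. In the remaining nonconstant terms, $T$ may be replaced by $T-\mathbb E_0T$. Hölder's inequality and Lemma A.3(c) give
$$\Big|\frac{\hat H(P_+)+\hat H(P_-)}2-\hat H(\gamma_2)\Big|\le\tau\big(\cosh(\sqrt2Nt)-1\big)\le2\tau N^2t^2.$$
For $|y|\le1$ we have $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$. So (2) and Lemma A.3(b) give
$$\frac{h_\sigma(P_+)+h_\sigma(P_-)}2\le h^\star-\frac{t^2\Gamma^n}4.$$
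Safety now yields
$$h^\star-\hat H(\gamma_2)\ge t^2\Big(\frac{\Gamma^n}4-2\tau N^2\Big)\ge\frac{(c\Gamma)^n}{32}.$$
Finally $n-1<\ln L/\ln\Gamma$, so $(c\Gamma)^n\ge c\Gamma L^{-\beta}\ge cL^{-\beta}$. ∎

### A.4 Stage 4: Lines above the threshold

*Proof of Theorem 1, sufficiency.* Return to general $d$. Assume $\Gamma<1$ and fix $r\in(\Gamma,1)$. Define
$$\Phi_0(s)=\big(r^{n/2}H_n(s/\sqrt v)\big)_{n\ge0}\in\ell^2.$$
Applying (3) with a slightly larger $r$ shows that this sequence has locally uniformly small tails, so $\Phi_0$ is continuous. By (3) and $p=2v$, $\|\Phi_0(s)\|^p$ is a constant multiple of $e^{rs^2/(1+r)}$, which is $\gamma_1$-integrable. We will show that a multiple of $\Phi_0-\int\Phi_0\,d\gamma_1$ satisfies (15).

Let $P$ be compactly supported and $\mu=P-\gamma_d$. Expand
$$G(\zeta)=\int e^{\zeta\cdot x-v\,\zeta\cdot\zeta/2}\,d\mu(x)=\sum_nG_n(\zeta)$$
into homogeneous parts. Put $A_n=n!\,v^{-n}\,\mathbb E_aG_n(a)^2$. The Hermite generating function gives
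$$\mathbb E_a\Big\|\int\Phi_0\,d\mu_a\Big\|^2=\sum_nr^nA_n.\tag{16}$$
Since $F_\mu=e^{-c\,\zeta\cdot\zeta/2}G$, Fact 2 gives
$$\chi^2(P^{(q)})=\Big(\frac V\pi\Big)^d\int_{\mathbb C^d}|G|^2e^{-E},\qquad E(\zeta)=V|\zeta|^2+c\operatorname{Re}(\zeta\cdot\zeta).\tag{17}$$

We bound $G_n$ pointwise. Given $\zeta$, choose $\theta$ with $e^{-2i\theta}\zeta\cdot\zeta\ge0$. Then $\zeta=e^{i\theta}(x+iy)$ with $x,y$ real and orthogonal, and $|\zeta\cdot\zeta|=|x|^2-|y|^2$. By Cauchy–Schwarz,
$$E(\zeta)\ge(V-c)|x|^2+(V+c)|y|^2\ge\frac{V^2-c^2}{2V}(|x|+|y|)^2=\frac v\Gamma(|x|+|y|)^2.$$
Take orthonormal coordinates along $x$ and $y$ in a plane containing both. The restriction of $G_n$ to the complexified plane has the form
$$\sum_{j=0}^nb_j(\zeta_1+i\zeta_2)^j(\zeta_1-i\zeta_2)^{n-j}.$$
The $b_j$ are Fourier coefficients on the real unit circle, so $|b_j|\le m_n:=\max_{a\in S^{d-1}}|G_n(a)|$. Evaluating at $(|x|,i|y|)$ gives
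$$|G_n(\zeta)|^2\le(n+1)^2m_n^2\,(|x|+|y|)^{2n}\le(n+1)^2m_n^2\,(\Gamma/v)^nE(\zeta)^n.$$

The homogeneous polynomials of degree $n$ form a rotation-invariant space on the sphere. Its reproducing kernel is therefore constant on the diagonal and equal to its dimension. This gives $m_n^2\le\frac{(d)_n}{n!}\mathbb E_aG_n(a)^2$. Also, $E$ is a positive definite quadratic form on $\mathbb R^{2d}$, so $\int E^ne^{-E}=(d)_n\int e^{-E}$. Using $(d)_n/n!\le(n+1)^{d-1}$, we obtain
$$\int|G_n|^2e^{-E}\le(n+1)^{2d}\,\Gamma^nA_n\int e^{-E}.$$
The triangle inequality in (17), followed by Cauchy–Schwarz, gives
$$\chi^2(P^{(q)})\le\Big(\frac V\pi\Big)^d\Big(\int e^{-E}\Big)\Big(\sum_n(n+1)^{2d}(\Gamma/r)^n\Big)\sum_nr^nA_n.$$
The constant multiplying the last sum is finite and independent of $P$. By (16), Lemma A.2 applies. ∎

### A.5 Stage 5: The optimal variance

*Proof of Theorem 2.*

*Upper bound.* Set
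$$c_n=q^n\frac{(d-1)_n}{(k-1)_n}\le\frac{d-1}{k-1}\,q^n\frac{(d)_n}{(k)_n},\qquad\Phi=\big(\sqrt{c_{|\alpha|}}\,H_\alpha\big)_{\alpha\ne0},\tag{18}$$
with Hermite polynomials in $k$ variables. Since $c_n=O(r^n)$ for every $r\in(q,1)$, (3) shows that $\Phi$ is continuous and square integrable.

For compactly supported $P$, let $F_n$ be the homogeneous parts of $F_P$. Proposition 1(i) gives
$$\mathbb E_U\Big\|\int\Phi\,dP_U\Big\|^2=\sum_{n\ge1}c_n\,\mathbb E_U\|F_n\circ U\|^2\ge\sum_{n\ge1}q^n\|F_n\|^2=\chi^2(P^{(q)}).$$
So (8) is safe and exact, by Lemma A.2. For $k=2$ we have $c_n=\partial_q^{d-2}q^{n+d-2}/(d-2)!$, which gives (9).

The nonconstant terms of (8) are orthogonal under $\mathbb E_0$. Hence
$$\operatorname{Var}_0T=\frac{q^2d^2}{2kN}+\frac2{N(N-1)}\sum_{n\ge1}c_n^2\,\frac{(k)_n}{n!}.$$
With (18), this proves the upper bound.

*Lower bound.* Let $T$ be safe and exact with finite variance. Define
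$$W_0=\sum_i(|s_i|^2-k),\qquad W_n=\sum_{i<j}\sum_{|\alpha|=n}(H_\alpha)_{U_i}(s_i)\,(H_\alpha)_{U_j}(s_j)\quad(n\ge1),$$
where $\alpha$ now has $d$ entries. Given $\omega$, each $(H_\alpha)_{U_i}$ lies in the span of the degree-$|\alpha|$ Hermite polynomials on $\mathbb R^k$. The $W_n$ are therefore centred and mutually orthogonal. Within $W_n$, the terms for different pairs $(i,j)$ are also orthogonal.

Write $R_Ug=g_U$. The inner sum in $W_n$ is the kernel of $R_{U_i}R_{U_j}^*$ on the degree-$n$ Hermite space. This operator is a contraction on a space of dimension $(k)_n/n!$. Consequently
$$\mathbb E_0W_0^2=2kN,\qquad\mathbb E_0W_n^2\le\binom N2\frac{(k)_n}{n!}.$$
Apply (13) to $g=|x|^2-d$, and sum (14) over $g=H_\alpha$ with $|\alpha|=n$. This gives
$$\mathbb E_0[TW_0]=qd,\qquad-\mathbb E_0[TW_n]\ge\frac{q^n(d)_n}{2\,n!}.$$
By Bessel's inequality,
$$\operatorname{Var}_0T\ge\sum_{n\ge0}\frac{(\mathbb E_0[TW_n])^2}{\mathbb E_0W_n^2}\ge\frac{q^2d^2}{2kN}+\frac S{2N(N-1)}.$$

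*Asymptotics.* The numbers $\pi_n=(1-q)^dq^n(d)_n/n!$ form a negative binomial law with mean $dq/(1-q)$. In terms of them,
$$q^n\frac{(d)_n}{(k)_n}=e^{2I^\star}\frac{\pi_n}{\binom{n+k-1}n},\qquad S=e^{4I^\star}\sum_{n\ge1}\frac{\pi_n^2}{\binom{n+k-1}n}.\tag{19}$$
Fix $k$ and $\sigma$, and let $d\to\infty$. Then $\pi_0\to0$, so Markov's inequality gives some $1\le n\le2dq/(1-q)$ with $\pi_n=\Omega(1/d)$. Hence both $\sup_{n\ge1}\pi_n/\binom{n+k-1}n$ and the sum in (19) lie between $d^{-O(1)}$ and $1$. The formula for $k=d$ is the binomial series. ∎

### A.6 Stage 6: The Cramér–Wold inequalities

*Proof of Theorem 3(i).* We may assume $\mathbb E_U\chi^2(P_U)<\infty$. Then $P_U$ has all exponential moments for almost every $U$. Finitely many such frames span $\mathbb R^d$, so $P$ has all exponential moments. Let $F_n$ be the homogeneous parts of $F_P$. Since $\mathbb EB^n=(k-1)_n/(d-1)_n$, Fact 2 and Proposition 1 give
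$$\mathbb E_U\chi^2(P_U)\ge\sum_{n\ge1}\lambda_n\|F_n\|^2\ge\sum_{n\ge1}\mathbb EB^n\,\|F_n\|^2=\mathbb E_B\chi^2(P^{(B)}).$$
The right side is at least $\Pr(B\ge q)\,\chi^2(P^{(q)})$. For $k=2$, this probability is $(1-q)^{d-2}$.

The best constant is $C_*=\sup_{n\ge1}q^n/\lambda_n$. The display shows that $C_*$ is admissible. Conversely, testing an admissible $C$ on $(1+tg)\gamma_d$ gives
$$\|g^{(q)}\|_2^2\le C\,\mathbb E_U\|g_U\|_2^2\tag{20}$$
for bounded mean-zero $g$. By density this holds for all mean-zero $g\in L^2$, so $C\ge C_*$. Proposition 1, (18) and (19) now give $\ln C_*=2I^\star+O(\ln d)$. ∎

*Proof of Theorem 3(ii).*

*Necessity.* Expanding (10) to second order at $(1+tg)\gamma_d$ also gives (20). For $k=1$, this requires $(2q)^n(d/2)_n/n!$ to be bounded in $n$. Since $d\ge3$, that forces $q<1/2$, or $\sigma^2>1$.

*Sufficiency.* Choose $r\in(q,1)$ if $k\ge2$, and $r\in(2q,1)$ if $k=1$. By Proposition 1, $\sup_n(q/r)^n/\lambda_n<\infty$. Hence every signed measure $\mu$ with all exponential moments satisfies
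$$[\mu]_q^2\le C\,\mathbb E_U[\mu_U]_r^2.\tag{21}$$
From here on, $C$ denotes constants depending only on $d$, $k$ and $\sigma$.

Put $\varepsilon=\mathbb E_UD(P_U)$. If $\varepsilon=0$, then $P=\gamma_d$ by Cramér–Wold, so assume $0<\varepsilon<\infty$. Convexity of $D$ and the formula for the divergence between Gaussians give, for every law $P'$,
$$D(P'^{(q)})\le\int D(\delta_x^{(q)})\,dP'(x)\le C\int(1+|x|^2)\,dP'.\tag{22}$$

**Step 1: a truncated Gaussian moment.** Let $\kappa=r/(1+r)$, and fix $\kappa<\kappa'<\kappa''<\frac12$. For each $x$, the event $\kappa''|U^\top x|^2\ge\kappa'|x|^2$ has probability bounded below by a positive constant. Combine this with the entropy inequality $\int f\,dP_U\le D(P_U)+\ln\int e^f\,d\gamma_k$ to get
$$\int\ln(1+\varepsilon e^{\kappa'|x|^2})\,dP\le C\,\mathbb E_U\int\ln(1+\varepsilon e^{\kappa''|s|^2})\,dP_U\le C\varepsilon.\tag{23}$$
Suppose $\varepsilon<1$, and define $R$ by $e^{\kappa R^2}=1/\varepsilon$. The integrand on the left of (23) is at least $(\ln2)\min\{1,\varepsilon e^{\kappa|x|^2}\}$. For $|x|>R$ it is also at least $(\kappa'-\kappa)|x|^2$. Therefore
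$$\int\min\{e^{\kappa|x|^2},1/\varepsilon\}\,dP\le C,\qquad\int_{|x|>R}(1+|x|^2)\,dP\le C\varepsilon.\tag{24}$$
In particular, there is a constant $\varepsilon_0\in(0,1)$ such that $\varepsilon<\varepsilon_0$ implies $m:=P(|x|>R)\le\frac12$.

If $\varepsilon\ge\varepsilon_0$, the same integrand is at least $\ln\varepsilon_0+\kappa'|x|^2$. Then (23) gives $\int(1+|x|^2)\,dP\le C\varepsilon$, and (22) proves (10). Assume from now on that $\varepsilon<\varepsilon_0$.

**Step 2: removing the tail.** Write $P=P^{\rm in}+P^{\rm out}$ for the restrictions to $|x|\le R$ and $|x|>R$. Apply convexity of $D$ to this mixture. Use $D\le\chi^2$ and $m\le\frac12$ for the inner part, and (22) and (24) for the outer part. This gives
$$D(P^{(q)})\le2\,[P^{\rm in}-\gamma_d]_q^2+C\varepsilon.\tag{25}$$

**Step 3: projections of the inner part.** For almost every $U$, $D(P_U)$ is finite. Fix such a $U$, write $P_U=\rho\gamma_k$, and let $\mathcal B=\{s\in\mathbb R^k:|s|\le R\}$. The measure $P_U^{\rm in}$ is supported on $\mathcal B$. Thus $P_U^{\rm in}-\gamma_k=\nu_1+\nu_2-\nu_3$, where
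$$\nu_1=\big((\rho-1)\mathbf 1_{\mathcal B\cap\{\rho\le2\}}-\mathbf 1_{\mathcal B^c}\big)\gamma_k,\qquad\nu_2=(\rho-1)\mathbf 1_{\mathcal B\cap\{\rho>2\}}\gamma_k,\qquad\nu_3=\mathbf 1_{\mathcal B}P_U^{\rm out}.$$
The function $y\ln y-y+1$ is at least $(y-1)^2/4$ on $[0,2]$ and at least $(y-1)/3$ on $[2,\infty)$. Also $\gamma_k(\mathcal B^c)\le Ce^{-\kappa R^2}=C\varepsilon$. Since $[g\gamma_k]_r\le\|g\|_2$, it follows that
$$[\nu_1]_r^2\le4D(P_U)+C\varepsilon,\qquad\nu_2(\mathcal B)\le3D(P_U),\qquad\nu_3(\mathcal B)\le m\le C\varepsilon.$$

Both $\nu_2$ and $\nu_3$ lie between $0$ and $\mathbf 1_{\mathcal B}P_U$. For any such measure $\nu$, Minkowski's inequality and Cauchy–Schwarz give
$$[\nu]_r^2\le\Big(\int[\delta_s]_r\,d\nu\Big)^2\le\nu(\mathcal B)\int_{\mathcal B}[\delta_s]_r^2\,dP_U\le C\,\nu(\mathcal B).$$
The last step uses (3), (24) and the bound $e^{\kappa|U^\top x|^2}\mathbf 1_{\mathcal B}(U^\top x)\le\min\{e^{\kappa|x|^2},1/\varepsilon\}$. Its constant does not depend on $U$.

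Adding the three contributions gives $[P_U^{\rm in}-\gamma_k]_r^2\le C(D(P_U)+\varepsilon)$. Averaging over $U$ and applying (21) gives $[P^{\rm in}-\gamma_d]_q^2\le C\varepsilon$. By (25), $D(P^{(q)})\le C\varepsilon$, which is (10). ∎
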